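# Notes on a Column-Wise Proof of the Fisher Information Determinant Formula for Network Tomography

Claude

*Autonomous unpublished manuscript*

## I. PROBLEM FORMULATION

### A. Network Model

Consider a network with $n=|L|$ links and $m=|P|$ candidate probing paths $p_1,\dots,p_m$. The links are described by an unknown parameter vector $\theta\in\mathbb R^n$. Write $S_r$ for the family of $r$-element subsets of $\{1,\dots,m\}$.

### B. Stochastic Link Metric Tomography

A probe takes path $p_y$ with probability $\phi_y$ and returns an outcome $x$ with density $f_y(x;\theta)$. The pair $(x,y)$ therefore has density $\phi_y f_y(x;\theta)$. The *allocation* $\phi$ is chosen to optimize a function of the Fisher information matrix (FIM) $I(\theta;\phi)$.

### C. Main Problem: A Simpler Proof of the Determinant Formula

He et al. [1] base their design results on one structural fact, their Theorem 5. If the per-path FIMs satisfy condition (3) below, then $\det I(\theta;\phi)$ is a linear combination of products of $n$ *distinct* probabilities $\phi_y$. The combination is nonzero under their standing assumption that the FIM is invertible.

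These notes prove that theorem in one paragraph, under the same hypotheses and without using any result of [1]. The proof needs the equality case of the Cauchy–Schwarz inequality and two basic properties of the determinant: it is linear in each column, and it vanishes when two columns are dependent. The formulas of [1] for minors and for the trace of the inverse then follow.

The technique is classical, and no new identity is claimed. The simplification consists of removing steps from the known proofs. It is large relative to [1] and modest relative to the shortest alternative I know. Section III-A gives the comparison and the credits.

## II. PRELIMINARY

### A. Fisher Information

Fix $\theta$. Let $\mathbb E_y$ denote expectation for a probe on $p_y$, and let $s=\nabla_\theta\log f_y(x;\theta)$ be the score of that probe, assumed square integrable. The per-path FIM and its $j$-th column are

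$$
I^{(y)}=\mathbb E_y[s\,s^T],\qquad c_j^{(y)}=\mathbb E_y[s_j\,s]. \tag{1}
$$

Under the regularity conditions behind the Cramér–Rao bound, this agrees with the expected negative Hessian used in [1].

Since $\phi_y$ does not depend on $\theta$, the score of the pair $(x,y)$ is also $s$. Averaging over $y$ gives

$$
I(\theta;\phi)=\sum_{y=1}^m\phi_y I^{(y)}. \tag{2}
$$

When convenient, (2) is used to define $I(\theta;\phi)$ for every $\phi\in\mathbb R^m$.

### B. Invertibility of $I(\theta;\phi)$

Section II-B of [1] assumes an invertible FIM for the rest of that paper. Only the following form of the assumption is needed here:

**(Inv)** $I(\theta;\phi)$ is invertible for at least one allocation $\phi$.

## III. OPTIMAL EXPERIMENT DESIGN BASED ON FIM

### A. D-Optimal Design

*1) Structure of $\det I(\theta;\phi)$:* The following is Theorem 5 of [1].

**Theorem 1.** *Let $m\ge n$, and suppose that*

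$$
I^{(y)}_{i,j}\,I^{(y)}_{j,i}=I^{(y)}_{i,i}\,I^{(y)}_{j,j}\qquad\text{for all } y \text{ and all } i\ne j. \tag{3}
$$

*Then there are coefficients $B_C(\theta)$, independent of $\phi$, such that*

$$
\det I(\theta;\phi)=\sum_{C\in S_n}B_C(\theta)\prod_{y\in C}\phi_y. \tag{4}
$$

*Under (Inv), the coefficients are not all zero.*

*Proof.* Column $j$ of $I(\theta;\phi)$ is $\sum_y\phi_y c_j^{(y)}$, so linearity in each column gives

$$
\det I(\theta;\phi)=\sum_{y_1,\dots,y_n=1}^m\phi_{y_1}\cdots\phi_{y_n}\,\det\big[c_1^{(y_1)},\dots,c_n^{(y_n)}\big]. \tag{5}
$$

Consider a term with $y_i=y_j=y$ for some $i\neq j$. Condition (3) reads $\mathbb E_y[s_is_j]^2=\mathbb E_y[s_i^2]\,\mathbb E_y[s_j^2]$. This is equality in Cauchy–Schwarz, so $as_i+bs_j=0$ almost surely on $p_y$, for some constants $(a,b)\ne(0,0)$. Multiplying by $s$ and taking expectations gives $a\,c_i^{(y)}+b\,c_j^{(y)}=0$, so the term vanishes. Grouping the remaining terms by the set $C=\{y_1,\dots,y_n\}$ gives (4). If every $B_C$ were zero, the FIM would be singular for all $\phi$, contrary to (Inv). ∎

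*Remark (the hypothesis):* Condition (3) is condition (14) of [1] as printed. That statement also quantifies over two unused indices $k\ne l$, which suggests that the authors intended

$$
I^{(y)}_{i,k}\,I^{(y)}_{j,l}=I^{(y)}_{i,l}\,I^{(y)}_{j,k}\qquad(i\ne j,\ k\ne l). \tag{6}
$$

Taking $k=j$ and $l=i$ in (6) gives (3), so Theorem 1 covers both readings. Moreover, (6) says directly that any two columns of $I^{(y)}$ are dependent. Under that reading the Cauchy–Schwarz step can be dropped, and the proof applies to arbitrary real matrices $I^{(y)}$.

*Remark (earlier proofs):* I know four other routes to (4).

- **Cancellation.** The proof in [1] expands over permutations as well as path indices. It pairs the terms that repeat a path, compares their signs and magnitudes, and checks that the pairing is an involution. The comparison needs (6), which under the printed hypothesis must first be derived.
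- **Cauchy–Binet.** One deduces from (3) that $I^{(y)}=v_yv_y^T$ and applies the Cauchy–Binet formula, as in [2]. Lemma 9 of [1] takes this route for packet loss. That formula already contains the cancellation to be proved.
- **Rank-one updates.** After the same factorization, the matrix determinant lemma and a continuity argument for singular matrices show that the determinant is affine in each $\phi_y$ (compare [3, Lemma 4.2]). Homogeneity then gives (4).
- **Restriction of variables.** Forbes and Shpilka [4, Lemma A.1] prove Cauchy–Binet by setting variables to zero in a homogeneous polynomial. Adapted to (4), this is the shortest alternative I know. One shows that each $I^{(y)}$ has rank at most one, and uses subadditivity of rank to make any combination of fewer than $n$ of them singular. The identity theorem for polynomials then removes all monomials in fewer than $n$ variables, and homogeneity identifies the rest.

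The proof above involves no permutations, signs, factorization, rank bounds, limits or comparison of polynomial coefficients. It uses (3) once, on the two columns where a path repeats, and it reads the result off (5).

The expansion (5) is not mine. It is the opening move of a textbook proof of Cauchy–Binet [5, Theorem 3.96], and it underlies the column formula for mixed discriminants. These are known to vanish when a rank-one argument is repeated [6]. What is done here is to apply the expansion to the unfactored FIMs and take the dependence of columns straight from the scores. This makes both the preparatory factorization and the remainder of the Cauchy–Binet proof unnecessary.

The same argument handles minors and identifies the coefficients.

**Corollary 2.** *Assume (3). Let $M(\phi)$ be an $r\times r$ submatrix of $I(\theta;\phi)$, and let $M^{(y)}$ be the corresponding submatrix of $I^{(y)}$. Then for every $\phi\in\mathbb R^m$,*

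$$
\det M(\phi)=\sum_{C\in S_r}\det\Big(\sum_{y\in C}M^{(y)}\Big)\prod_{y\in C}\phi_y. \tag{7}
$$

*If $M$ is a principal submatrix and (Inv) holds, the coefficients are nonnegative and not all zero.*

*Proof.* Dependent columns stay dependent when rows are deleted. The proof of Theorem 1 therefore writes $\det M(\phi)$, for every real $\phi$, as a combination of the products $\prod_{y\in C}\phi_y$ with $C\in S_r$. Evaluating at the indicator vector of $C$ gives the coefficient in (7).

For principal $M$, each $M^{(y)}$ is positive semidefinite, so the coefficients are nonnegative. At an allocation where the FIM is invertible, $M(\phi)$ is positive definite, so some coefficient is nonzero. ∎

*Remark:* Corollary 6 of [1] asserts that the coefficients are not all zero for *every* minor. This can fail for non-principal minors. If two links are probed by two one-link paths, the FIM is diagonal and its off-diagonal $1\times1$ minors vanish identically. Only principal minors are needed below.

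*2) Optimal Experiment Design:* If $m=n$ and (3) and (Inv) hold, then

$$
\det I(\theta;\phi)=B\prod_{y=1}^n\phi_y,\qquad B=\det\Big(\sum_{y=1}^n I^{(y)}\Big)>0. \tag{8}
$$

By the AM–GM inequality, the uniform allocation is the unique maximizer.

### B. A-Optimal and Weighted A-Optimal Design

*1) Structure of the Weighted Trace:* The next statement contains Corollary 8 of [1] and, with unit weights, its Theorem 7. It also supplies the positivity of the coefficients, whose proof is left as a placeholder in [1].

**Corollary 3.** *Let $m=n$, assume (3) and (Inv), and fix real weights $\omega_1,\dots,\omega_n$. The FIM is invertible exactly when every $\phi_i$ is nonzero, and then*

$$
\sum_{k=1}^n\omega_k\,\big[I(\theta;\phi)^{-1}\big]_{k,k}=\sum_{i=1}^n\frac{A_i(\theta)}{\phi_i}, \tag{9}
$$

*where the $A_i(\theta)$ do not depend on $\phi$. If all weights are positive, so are all $A_i(\theta)$.*

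*Proof.* The invertibility claim follows from (8). Let $M_k$ be the FIM with row and column $k$ deleted. By (7),

$$
\det M_k=\sum_{i=1}^n B_{k,i}\prod_{y\ne i}\phi_y
$$

with $B_{k,i}$ independent of $\phi$. (For $n=1$, the empty determinant is $1$.) Cramer's rule and (8) give $[I^{-1}]_{k,k}=\sum_i B_{k,i}/(B\phi_i)$. This is (9) with $A_i=\sum_k\omega_kB_{k,i}/B$.

Now suppose that the weights are positive. Set $\phi_i=t$ and $\phi_y=1$ for $y\neq i$, and let $t\downarrow0$. The positive definite matrix $I^{-1}$ has determinant $1/(Bt)\to\infty$, so its trace tends to infinity. Hence so does the left side of (9). The right side is $A_i/t$ plus a constant, so $A_i>0$. ∎

*2) Optimal Experiment Design:* For positive weights and an allocation with positive entries, Cauchy–Schwarz gives

$$
\sum_i\frac{A_i}{\phi_i}=\Big(\sum_i\frac{A_i}{\phi_i}\Big)\Big(\sum_i\phi_i\Big)\ge\Big(\sum_i\sqrt{A_i}\Big)^2,
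$$

with equality exactly when $\phi_i=\sqrt{A_i}\big/\sum_j\sqrt{A_j}$. This is the allocation given in [1]. Optimal weights for designs on linearly independent support points were studied earlier by Pukelsheim and Torsney [7].

### C. Application to Loss and Jitter Tomography

In both models of [1], the density $f_y$ depends on $\theta$ through a single scalar $w_y$:

- For packet loss, $w_y=\prod_{l\in p_y}\theta_l$ with $0<\theta_l<1$.
- For delay jitter, $w_y=\sum_{l\in p_y}\theta_l$ with $\theta_l>0$.

By the chain rule, the score on $p_y$ is a random scalar times the fixed vector $\nabla_\theta w_y$. Any two of its coordinates are therefore linearly dependent, and (3) holds. Theorem 1 thus applies to both models whenever $m\ge n$, and Corollary 3 applies when $m=n$ and (Inv) holds.
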